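# Equitable Federated Learning with Model-Dependent Clusters: An Integrability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning methods often pursue fairness by reweighting clients. Equitable-FL clusters the clients by their activation vectors and gives every cluster the same weight. Its convergence guarantee treats the clusters as fixed, although the activations come from the model being trained. We ask how hard it is to find a model that is stationary for the weights that it induces itself.

For smooth non-convex losses with $d$ parameters, the answer is $(1/\epsilon)^{\Theta(d)}$ evaluations for every accuracy $\epsilon$ below a constant. This holds with three clients, two clusters, full participation and exact gradients. It also holds for every other non-constant rule that computes weights from activations.

For smooth rules that may also read the clients' losses, we prove a dichotomy. If the form $\sum_i p_i\,d\ell_i$ is Frobenius integrable, reweighted gradient descent needs $\mathcal O(\epsilon^{-2})$ rounds in every dimension. Otherwise every algorithm needs $(1/\epsilon)^{\Omega(d)}$ evaluations.

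## 1 Introduction

In Federated Learning (FL), a server trains one model by averaging the updates of many clients [2]. Plain averaging favors the largest groups of similar clients. Upadhyay and Hashemi [1] address this with Equitable-FL. In each round, their server clusters the participants by their activation vectors and divides the aggregation weight equally among the clusters. They give an $\mathcal O(1/\sqrt K)$ stationarity bound after $K$ rounds for smooth non-convex losses, with no dependence on the number of parameters.

That analysis assumes that every round recovers the same underlying clusters. Activations, however, change as the model changes. The model thus determines the clusters, which in turn determine the objective. The natural target is then a *self-consistent* model, one that is stationary for the equitable objective of its own clusters. Can such a model be found efficiently?

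There is reason to hope so. With three clients and two clusters, the feedback can be as little as one bit, which says whether the third client joins the first or the second. Fixed-point problems are hard in high dimension, but here the weights range over a segment. We show that for convex losses this intuition is correct. For non-convex losses, that one bit makes the query complexity exponential in the dimension of the model.

We prove the following results.

- **Equitable-FL.** Finding a self-consistent $\epsilon$-stationary model takes $(1/\epsilon)^{\Theta(d)}$ evaluations, even for randomized algorithms and three clients. In particular, no rate independent of the dimension is possible.
- **All activation rules.** The same bound holds for every non-constant map from activations to weights. Replacing K-means by a smooth or stable procedure does not help.
- **A complete classification.** Among $C^2$ rules that read both losses and activations, the tractable ones are exactly those satisfying the Frobenius integrability condition.

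## 2 Related Work

**Clustering and Fairness in Federated Learning.** Methods such as $q$-FFL [3] and tilted risk minimization [4] obtain their weights by differentiating a fixed objective. Clustered FL in the style of [5] also has a joint objective, with one model per cluster. Feedback between assignment and training in that setting is studied in [6]. Equitable-FL [1] prescribes the weights directly. Berriaud and Wattenhofer [7] construct continuous weightings that share weight among near-duplicates. Our lower bound covers such weightings too, when they are applied to the current model's activations.

**Feedback and Fixed Points.** Self-consistency is a form of performative stability [8]. For non-convex losses, Li and Wai [9] prove convergence up to a bias that depends on the strength of the feedback. Anagnostides et al. [10] prove PPAD-hardness of performative stability using high-dimensional distribution shifts. Exponential query bounds for general fixed points go back to Hirsch, Papadimitriou and Vavasis [11], with randomized and Euclidean versions in [12, 13]. Hardness of min-max optimization [14, 15] uses two high-dimensional players. In our hard instances the update field is a gradient field perturbed by a *single scalar* of feedback. We know of no earlier exponential lower bound at constant accuracy for such fields.

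**Techniques.** The layered vector field in Lemma 2 adapts [11, 13], and the argument that it must be explored sequentially is standard (see [16]). Lemma 3 is an explicit instance of the holonomic approximation idea of Eliashberg and Mishachev [17]. The new step is to combine them. The hard field needs only three gradients with variable coefficients, so one scalar can simulate it at a cost independent of $d$. Lemma 4 is a version of the classical integrability theorem of consumer theory [18], and we include a proof.

## 3 Background and Preliminaries

### 3.1 Federated Learning Setup

There are $n$ clients, all of whom participate in every round. The model $w$ lies in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Client $i$ has loss $f_i(w)$, and we write $\mathbf f=(f_1,\dots,f_n)$. When $w$ is broadcast, the clients report activation vectors, which form the rows of $A(w)\in\mathbb R^{n\times m}$. We write $\Delta_n$ for the probability simplex and $\mathbf 1$ for the all-ones vector. Hessians are measured in operator norm.

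Equitable-FL applies K-means to the top $C$ eigenvectors of $AA^\top$. A client in the resulting cluster $\gamma$ receives weight

$$p_i=\frac1{C\,|\gamma|}.\tag{1}$$

We take K-means to be solved exactly, with ties broken in any fixed way.

## 4 Self-Consistent Clustering

### 4.1 Problem statement and Motivation

A *weighting rule* is a map $p:\mathbb R^n\times\mathbb R^{n\times m}\to\Delta_n$ from losses $\ell$ and activations $A$ to weights. It is an *activation rule* if it ignores $\ell$, as (1) does. The weights and the update direction at the model $w$ are

$$P(w)=p(\mathbf f(w),A(w)),\qquad F(w)=\sum_iP_i(w)\nabla f_i(w).$$

For a discontinuous rule, $F$ need not be small anywhere, because training can oscillate across the boundary between two clusterings. As is usual for discontinuous dynamics [19], we allow the weights of nearby models to be averaged.

**Definition 1 (Self-consistent model).** A model $w$ is an *$\epsilon$-solution* if

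$$\Big\|\sum_iq_i\nabla f_i(w)\Big\|\le\epsilon\quad\text{for some }q\in\operatorname{conv}\{P(w'):w'\in\mathbb B,\ \|w'-w\|\le\epsilon\}.$$

Every model with $\|F(w)\|\le\epsilon$ qualifies, so our lower bounds also apply to that stricter goal.

### 4.2 Framework: Integrable Rules

The basic training method, with $\Pi$ the projection onto $\mathbb B$, is

$$w_{k+1}=\Pi\big(w_k-\eta F(w_k)\big).\tag{2}$$

Its behavior depends on the following property of the rule.

**Definition 2 (Integrable rule).** A $C^2$ rule is *integrable* if the one-form $\omega=\sum_ip_i(\ell,A)\,d\ell_i$ satisfies $\omega\wedge d\omega=0$ on $[0,1]^n\times\mathbb R^{n\times m}$. Equivalently, $d\omega$ vanishes on $\ker\omega$ at each such point.

**Remark 1.** An integrable rule cannot depend on $A$. Any activation direction $V$ and the loss direction $U=e_i-p_i\mathbf 1$ both lie in $\ker\omega$, and $d\omega(V,U)=\partial_Vp_i$. For a rule that depends only on $\ell$, integrability says that for all $i,j,k$,

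$$p_i(\partial_jp_k-\partial_kp_j)+p_j(\partial_kp_i-\partial_ip_k)+p_k(\partial_ip_j-\partial_jp_i)=0.$$

### 4.3 Convergence Analysis

We use three assumptions, with constants normalized to one.

**Assumption 1 (Smoothness).** Each $\nabla f_i$ and the activation map $A$ are 1-Lipschitz on $\mathbb B$.

**Assumption 2 (Bounded Losses).** $0\le f_i\le1$ on $\mathbb B$.

**Assumption 3 (Confinement).** $\langle\nabla f_i(w),w\rangle\ge0$ whenever $\|w\|=1$.

Assumption 3 is the effect of sufficient weight decay, and it ensures that solutions exist.

A *query* at $w$ returns $A(w)$ and all $f_i(w)$ and $\nabla f_i(w)$ exactly. Let $Q_p(d,\epsilon)$ be the least number of queries with which some randomized algorithm outputs an $\epsilon$-solution with probability at least $1/2$, on every instance satisfying Assumptions 1–3. All proofs are in Appendix A.

**Theorem 1 (General upper bounds).** *For every rule and every $\epsilon\in(0,1]$, an $\epsilon$-solution exists and $Q_p(d,\epsilon)\le(17/\epsilon)^d$. If the losses are convex, $(2/\epsilon)^{\mathcal O(n)}$ queries suffice in every dimension.*

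**Theorem 2 (Smooth non-convex case of activation rules).** *There is an absolute constant $c>0$ with the following property. For every non-constant activation rule $p$ there is $\epsilon_p>0$ such that*

$$Q_p(d,\epsilon)\ge(1/\epsilon)^{cd}\qquad\text{for all }d\ge6\text{ and }0<\epsilon\le\epsilon_p.\tag{3}$$

**Theorem 3 (Dichotomy).** *Let $p$ be a $C^2$ rule.*

1. *If $p$ is integrable, there are $\eta,M_p>0$, depending only on $p$, such that (2) satisfies $\frac1K\sum_{k<K}\|F(w_k)\|^2\le M_p/K$ under Assumptions 1–3. Hence $Q_p(d,\epsilon)=\mathcal O(\epsilon^{-2})$, uniformly in $d$.*
2. *If $p$ is not integrable, then (3) holds for some $\epsilon_p>0$.*

By Theorem 1, the lower bounds are tight up to the constant in the exponent. For a fixed number of clients, non-convexity alone is harmless because constant rules are integrable. Feedback alone is harmless by the convex case of Theorem 1. The exponential cost needs both.

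**Remark 2.** A round with $E$ local steps uses at most $nE+1$ queries. So (3) also bounds the number of rounds, up to that factor, whatever the step sizes or proximal terms. This does not contradict [1], where the clusters are assumed fixed. It shows that some such assumption is needed by every algorithm.

The lower bound has two steps. First, we hide the zeros of a vector field at the end of an exponentially long path. The field is the identity plus three gradients with variable coefficients. Second, we imitate those three terms by the gradient of one small, rapidly oscillating function. A periodic function has zero average slope, but a control parameter that oscillates with its phase can keep us on its rising parts. Using three widely separated frequencies, a single scalar controls all three terms. The weighting rule supplies that scalar.

## 5 Examples

**Equitable-FL.** Let $n>C\ge2$ and $m\ge C$. Suppose every activation is one of $e_1,\dots,e_C$ and each of these occurs. Then $AA^\top$ is the co-membership matrix, and the algorithm recovers the groups exactly. Moving a client from a group of size at least two to another group changes the weights (1). The rule is therefore non-constant, and Theorem 2 applies, already for $n=3$ and $C=2$.

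**Clustering the losses.** Hardness persists when each client's activation is its own loss value. Apply 2-means to three scalar losses and use the weights (1). Then (3) holds, as shown after the proof of Theorem 2.

**Soft clustering.** A smooth version of the last rule is $p_i\propto1/\sum_jk(\ell_i-\ell_j)$. Take $k$ smooth, even and supported in $[-\frac12,\frac12]$, with $k(0)=1$ and $k'<0$ on $(0,\frac12)$. Let $n=3$, and let $u=\ell_2-\ell_1$ and $v=\ell_3-\ell_2$ lie in $(\frac14,\frac12)$. Up to a positive factor, $\omega=R\,d\ell_2+dH$, where

$$R=\frac1{1+k(u)}+\frac1{1+k(v)}+\frac1{1+k(u)+k(v)},\qquad dH=\frac{dv}{1+k(v)}-\frac{du}{1+k(u)}.$$

Since $R_u,R_v>0$ and $H_u<0<H_v$, we have $dH\wedge dR\wedge d\ell_2\ne0$. The rule is not integrable, so it is exponentially hard.

**Separable rules.** If $p_i\propto\varphi(\ell_i)$ for a positive $C^2$ function $\varphi$, then $\omega$ is a positive multiple of an exact form. Such rules, including the tilted weights of [4], are integrable.

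## 6 Conclusion and Future Work

Recomputing client weights from the current model's activations raises the worst-case cost of stationarity from $\mathcal O(\epsilon^{-2})$ to $(1/\epsilon)^{\Theta(d)}$. Among smooth rules, only the integrable functions of the losses avoid this. Computing the activations from a frozen reference model removes the feedback, and with it the obstruction.

These are worst-case results, and we have not optimized $c$ or $\epsilon_p$. The hard instances are general smooth functions, and particular network architectures may behave better. It remains open whether the lower bound persists for communication when local computation is free, and how to classify all discontinuous rules that read the losses.

## Appendix A: Theorems and Lemmas

Fix a smooth nondecreasing function $\sigma:\mathbb R\to[0,1]$ that is zero exactly on $(-\infty,0]$ and equals one on $[1,\infty)$. We use Brouwer's theorem, including the following form: a continuous field $G$ on $\mathbb B$ with $\langle G(w),w\rangle\ge0$ on the boundary has a zero. In particular, each $f_i$ has a stationary point, so $\|\nabla f_i\|\le2$ on $\mathbb B$.

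**Proof of Theorem 1.** Query an $\epsilon/8$-net of $\mathbb B$ with at most $(17/\epsilon)^d$ points $v$. Let $\chi_v$ be a continuous partition of unity, with $\chi_v$ supported within distance $\epsilon/4$ of $v$. Put $\hat F(w)=\sum_v\chi_v(w)F(v)$ and $q(w)=\sum_v\chi_v(w)P(v)$. By smoothness,

$$\Big\|\hat F(w)-\sum_iq_i(w)\nabla f_i(w)\Big\|\le\epsilon/4.$$

By Assumption 3 and Brouwer's theorem, the known field $\hat F(w)+\epsilon w/4$ has a zero. That zero is an $\epsilon$-solution, with weights $q(w)$.

For convex losses, let $w_q$ minimize $\sum_iq_if_i(w)+\frac\epsilon4\|w\|^2$ on $\mathbb B$. By Assumption 3 it is an interior point, so $\|\sum_iq_i\nabla f_i(w_q)\|\le\epsilon/2$. Strong convexity gives $\|w_q-w_{q'}\|\le\frac4\epsilon\|q-q'\|_1$.

Take an $\epsilon^2/64$-net of $\Delta_n$ in the $\ell_1$ norm, with a partition of unity $\chi_q$ supported within distance $\epsilon^2/32$ of the net points. For each net point, use projected gradient descent to find $\hat w_q$ within $\epsilon/8$ of $w_q$, and query it. This takes $(2/\epsilon)^{\mathcal O(n)}$ queries.

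The map $q'\mapsto\sum_q\chi_q(q')P(\hat w_q)$ has a fixed point $q^*$. Every $\hat w_q$ with $\chi_q(q^*)>0$ lies within $\epsilon/4$ of $w_{q^*}$. Any one of them is therefore an $\epsilon$-solution, with weights $q^*$. ∎

**Conventions for the lower bounds.** Put $\rho=\epsilon^{1/42}$ and $\theta=\rho^{19}$. In the next two proofs, $\rho$ is sufficiently small in terms of $p$, and implied constants may depend on $p$ but not on $d$. Write $w=(x,y)\in\mathbb R\times\mathbb R^{d-1}$, and take $\phi,\xi,g,Z,b$ from Lemma 1 below.

We build instances on the ball of radius 10, with loss Hessians and activation gradients of norm $\mathcal O(\rho)$. Rescaling to $\mathbb B$ then gives Assumption 1. An $\epsilon$-solution of the rescaled instance is a $\rho^{41}$-solution of the original, because $10\epsilon\le\rho^{41}$.

It suffices to show that every $\rho^{41}$-solution lies in $Z$. Lemma 1, averaged over the algorithm's randomness, then gives an instance on which $\rho^{-d/32}$ queries succeed with probability at most $1/4$. This is (3) with $c=1/1344$.

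Both proofs use the function $h(w)=h_0(x)\zeta(y)$, where $\zeta(y)=\sigma(6-\|y\|)$. Here $h_0$ is a fixed smooth function with $|h_0'|\le1$, equal to $x$ on $[-2,2]$ and to zero outside $[-6,6]$.

**Proof of Theorem 2.** Take two activation matrices with different weights, and cut the segment between them into $\lceil\rho^{-17}\rceil$ equal pieces. Some piece has endpoints $A^\pm$ with

$$\|A^+-A^-\|\le\rho^{16},\qquad|p_j^+-p_j^-|\ge\rho^{18}$$

for some $j$, where $p^\pm=p(A^\pm)$. The vector

$$u=\frac{2e_j-(p_j^++p_j^-)\mathbf 1}{p_j^+-p_j^-}$$

satisfies $\langle u,p^\pm\rangle=\pm1$ and $\|u\|_\infty\le2\rho^{-18}$. Define

$$f_i=\tfrac12+\theta(g+u_ih),\qquad A(w)=A^-+\sigma\Big(\tfrac12+\tfrac{x-\xi(y)}b\Big)(A^+-A^-).$$

By Lemma 1(a), the losses lie in $[0,1]$ and the required derivative bounds hold. On the sphere of radius 10 we have $\nabla f_i=\theta w$.

Let $w$ be a $\rho^{41}$-solution with weights $q$, and put $\tau=\langle u,q\rangle$. Then

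$$\|\nabla g+\tau\nabla h\|\le\rho^{22},\qquad|\tau|\le2\rho^{-18},\qquad\tau=\operatorname{sign}(x-\xi)\ \text{ if }|x-\xi|>b.\tag{4}$$

The last statement holds because $x-\xi$ changes by less than $b/2$ within distance $\rho^{41}$, and $A=A^\pm$ wherever $\pm(x-\xi)\ge b/2$.

Suppose $|x-\xi|>b$. The $x$-component of the field in (4) is $D=x+\partial_x\phi+\tau h_0'(x)\zeta(y)$. There are three cases.

- If $|x|>2$, then $|D|\ge1$.
- If $|x|\le2$ and $\|y\|\le5$, then $\tau x\ge\tau\xi\ge-\frac13$, so $\tau D\ge\frac23-\rho^2$.
- If $|x|\le2$ and $\|y\|>5$, then $\xi=\phi=0$, so $\tau D=|x|+\zeta>b$.

Each case contradicts (4). Hence $|x-\xi|\le b$, and $h_0(x)=x$.

Now suppose $\|y\|>5$. The $x$-component gives $|x+\tau\zeta|\le\rho^{22}$, so $\tau x\le|\tau|\rho^{22}\le2\rho^4$. The component along $y/\|y\|$ is then

$$\|y\|-\tau x\,\sigma'(6-\|y\|)\ge4,$$

which contradicts (4). Thus $\|y\|\le5$ and $\nabla_yh=0$. Now (4) gives $\|\nabla_yg\|\le\rho^2$, so $w\in Z$. ∎

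For 2-means on three loss values (Section 5), use instead

$$\mathbf f=(\tfrac14,\tfrac34,\tfrac12)+\theta\big[g\mathbf 1+h\,(4,-4,0)+(x-\xi)(-1,-1,3)\big].$$

The same bounds hold, and $\langle\nabla f_i,w\rangle\ge70\theta$ on the sphere of radius 10. Since $2f_3-f_1-f_2=8\theta(x-\xi)$, the weights are $(\frac12,\frac14,\frac14)$ when $x>\xi$, are $(\frac14,\frac12,\frac14)$ when $x<\xi$, and are one of these at a tie. Both vectors are orthogonal to $(-1,-1,3)$, and their inner products with $(4,-4,0)$ are $\pm1$. So (4) holds, and the rest of the proof is unchanged.

**Proof of Theorem 3.** *Part 1.* By Remark 1, $p$ depends only on $\ell$. Take $W,J,J_0$ from Lemma 4, and put $\Psi=W\circ\mathbf f\in[0,1]$. Then $\nabla\Psi=J(\mathbf f)F$. Both $F$ and $\nabla\Psi$ are $L$-Lipschitz for some $L$ depending only on $p$.

Set $\eta=\min(1,J_0)/L$ and $G_k=(w_k-w_{k+1})/\eta$. The projection gives $\langle F(w_k),G_k\rangle\ge\|G_k\|^2$, so

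$$\Psi(w_{k+1})\le\Psi(w_k)-\tfrac12\eta J_0\|G_k\|^2.$$

Hence $\sum_k\|G_k\|^2\le2/(\eta J_0)$.

Also $G_k=F(w_k)+\nu w_{k+1}$ for some $\nu\ge0$, with $\nu=0$ unless $\|w_{k+1}\|=1$. In the latter case Assumption 3 gives

$$\nu=\langle G_k-F(w_k),w_{k+1}\rangle\le\|G_k\|+\|F(w_{k+1})-F(w_k)\|\le2\|G_k\|.$$

Thus $\|F(w_k)\|\le3\|G_k\|$, and we may take $M_p=18/(\eta J_0)$.

*Part 2.* By continuity, integrability fails at some point $z_0=(\ell^0,A^0)$ with $\ell^0\in(0,1)^n$. For a tangent vector $Y$, let $Y_\ell$ be its loss part, and put $B_{XY}=\langle Dp(z_0)X,Y_\ell\rangle$. Then $d\omega(X,Y)=B_{XY}-B_{YX}$. We can therefore choose $U,V$ with

$$\langle p(z_0),U_\ell\rangle=\langle p(z_0),V_\ell\rangle=0,\qquad B_{VU}-B_{UV}=1.$$

Let $t(w)=-\xi(y)\,\sigma(2-|x|)$, and define

$$G=g-\tfrac12B_{UU}h^2-\tfrac12B_{VV}t^2-B_{UV}ht,$$

$$(\mathbf f,A)=z_0+\theta(hU+tV)+\theta^2G\,(\mathbf 1,0).$$

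The losses lie in $[0,1]$. The loss Hessians and activation gradients have norm $\mathcal O(\theta\rho^{-15}+\theta^2\rho^{-30})=\mathcal O(\rho)$. On the sphere of radius 10 we have $\nabla f_i=\theta^2w$.

Taylor expansion of $p$ at $z_0$ gives, for $Y\in\{U,V\}$,

$$\langle P(w),Y_\ell\rangle=\theta(hB_{UY}+tB_{VY})+\mathcal O(\theta^2).$$

Therefore

$$F=\theta^2\nabla G+\theta\langle P,U_\ell\rangle\nabla h+\theta\langle P,V_\ell\rangle\nabla t=\theta^2\big(\nabla g+t\nabla h+\mathcal O(\rho^4)\big).$$

Since $P$ is $\mathcal O(1)$-Lipschitz, a $\rho^{41}$-solution has $\|F\|=\mathcal O(\rho^{41})$. It follows that $\|\nabla g+t\nabla h\|\le\rho^2$.

Wherever $t\ne0$, we have $\nabla h=(1,0)$. Hence $\|\nabla_yg\|\le\rho^2$ and $|x+t|\le2\rho^2$. Since $|t|\le\frac13$, we get $|x|<1$, so $t=-\xi(y)$. Thus $w\in Z$. ∎

### A.1 Lemmas and Proofs

In Lemmas 1–3, implied constants are absolute, and $\rho$ is below a sufficiently small absolute constant. Let $b=4^{-5}$.

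**Lemma 1.** *For $d\ge6$ there is a random pair of smooth functions $\phi(x,y)$ and $\xi(y)$, with $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, such that the following hold.*

*(a) Both vanish for $\|y\|>5$, and $\phi$ vanishes for $|x|>1$. Moreover $|\xi|\le\frac13$ and $|\phi|,|\partial_x\phi|\le\rho^2$. The gradients and Hessians of both functions have norm at most $\rho^{-15}$.*

*(b) Put $g(w)=\frac12\|w\|^2+\phi(w)$ and*

$$Z=\{(x,y):\ |x-\xi(y)|\le b,\ \ \|\nabla_yg(x,y)\|\le\rho^2\}.$$

*Suppose a deterministic algorithm makes at most $\rho^{-d/32}$ queries to the values and gradients of $\phi$ and $\xi$. With probability at least $3/4$, neither its queries nor its output lie in $Z$.*

**Proof.** *The path.* Let $\bar d=\lfloor(d-4)/2\rfloor\ge d/8$, $T=\lfloor\rho^{-\bar d/4}\rfloor+1$ and $N=T+6$. Split $y$ into one height coordinate, with unit vector $e_0$, two clock coordinates, and two registers in $\mathbb R^{\bar d}$. If a coordinate is left over, the path is zero in it.

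Draw $v_0,\dots,v_{N+1}$ independently and uniformly from the unit ball of $\mathbb R^{\bar d}$. Let the register $z_{j\bmod2}(s)$ equal $v_j$ for $|s-j|\le\frac34$. On $[j+\frac34,j+\frac54]$, let it equal $v_j+\sigma(2s-2j-\frac32)(v_{j+2}-v_j)$.

Fix a smooth nondecreasing function $\gamma$ with $\gamma(s)=s$ for $s\le3$ and $\gamma(s)=4$ for $s\ge5$. Define

$$\Gamma(s)=\Big(\gamma(s),\ \sigma(s-1)\big(\cos\pi s,\ \sin\pi s,\ z_0(s),\ z_1(s)\big)\Big),\qquad-4\le s\le N.$$

Thus $\Gamma(s)=se_0$ for $s\le1$. Also $\|\Gamma\|\le\sqrt{19}$ and $\|\Gamma'\|\ge1$, and the first three derivatives of $\Gamma$ are $\mathcal O(1)$. The point $\Gamma(s)$ depends only on the $v_j$ with $j<s+\frac54$.

Let $\mathcal E$ be the event that $\|v_i-v_j\|>20\rho$ for all $i\ne j$. Off $\mathcal E$, set $\phi=\xi=0$. On $\mathcal E$, we claim that

$$\|\Gamma(s)-\Gamma(s')\|\le20\rho\quad\Longrightarrow\quad|s-s'|\le20\rho.\tag{5}$$

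If $\min(s,s')\le\frac52$, the height coordinate proves this. Otherwise the clock gives $s'=s+2l+e$ with $l\in\mathbb Z$ and $|e|\le10\rho$. Let $j$ be an integer nearest to $s$. The same register holds $v_j$ at $s$ and $v_{j+2l}$ at $s'$, so $l=0$.

*The tube.* Let $r(y)$ be the distance from $y$ to the path, and suppose $r(y)<7\rho$. By (5), all $s$ with $\|y-\Gamma(s)\|\le7\rho$ lie in an interval of length $20\rho$. On that interval, the second derivative of $\frac12\|y-\Gamma(s)\|^2$ is at least $1-\mathcal O(\rho)$. So the nearest parameter $s(y)$ is unique and continuous in $y$.

On the open tube $\mathcal T=\{r<6\rho,\ -4<s<N\}$, the implicit function theorem shows that $s$ is smooth. With $\nu=y-\Gamma(s)$,

$$\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-\langle\nu,\Gamma''(s)\rangle},\qquad\nabla(r^2/2)=\nu\perp\nabla s.\tag{6}$$

In particular $\|\nabla s\|=\Theta(1)$. The three functions

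$$\psi_1=s,\qquad\psi_2=r^2/2,\qquad\psi_3=\|y\|^2/2$$

have gradients and Hessians of norm $\mathcal O(1)$ on $\mathcal T$, and $\mathcal T\subset\{\|y\|<5\}$.

Take $\phi$ and $\xi$ from Lemma 3, which gives (a). At a point of $Z$, Lemma 3 shows that the field $\mathcal V$ of Lemma 2 has norm $\mathcal O(\rho^2)$. By Lemma 2, on $\mathcal E$,

$$(x,y)\in Z\quad\Longrightarrow\quad y\in\mathcal T\ \text{ and }\ s(y)>N-3.\tag{7}$$

*The queries.* Say that $y$ *touches* $j$ if one of its registers is within $7\rho$ of $v_j$. Suppose $\mathcal E$ holds and $y$ touches no index above $k+1$, where $k\ge1$. Then every $s$ with $\|y-\Gamma(s)\|\le7\rho$ satisfies $s\le k+\frac32$. Near $y$, the tube and its functions $s,r$ are therefore determined by $v_0,\dots,v_{k+2}$. So are $\phi$ and $\xi$.

Count the output as a final query, so that there are at most $T$ queries. Consider a simulated run that answers query $k$ using only the part of $\Gamma$ on $[-4,k+\frac32]$. If the formulas are undefined, it answers zero. In this run, query $k$ is a function of $v_0,\dots,v_{k+1}$. It touches any given later index with probability at most $2(7\rho)^{\bar d}$.

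The probability that $\mathcal E$ fails, or that some simulated query $k$ touches an index above $k+1$, is therefore at most

$$(N+2)^2(20\rho)^{\bar d}+2T(N+2)(7\rho)^{\bar d}=\mathcal O\big((20\sqrt\rho)^{\bar d}\big)\le\tfrac14.$$

Outside this event, the real and simulated runs agree by induction. Every query in the tube then has $s\le T+\frac32<N-3$. By (7), no query lies in $Z$. ∎

**Lemma 2.** *On $\mathcal E$, there are smooth functions $\kappa_1,\kappa_2,\kappa_3,\chi$ with compact support in $\mathcal T$, given there by fixed functions of $(s,r)$, with the following properties. They are bounded by one, their $j$-th derivatives are $\mathcal O(\rho^{-j})$ for $j\le2$, and $\chi=1$ on the support of each $\kappa_i$. The field*

$$\mathcal V(y)=y+\sum_{i=1}^3\kappa_i\nabla\psi_i$$

*has norm $\Omega(\rho)$, unless $y\in\mathcal T$ and $s(y)>N-3$.*

**Proof.** Put $\sigma_j=\sigma(r/\rho-j)$ and

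$$\alpha_1=1-\sigma_1,\qquad\alpha_2=\sigma_1-\sigma_2,\qquad\alpha_3=\sigma_2-\sigma_3,\qquad\alpha_4=\sigma_3.$$

These are nonnegative and sum to one, and only consecutive ones can be positive together. Let $\lambda=\sigma(s+2)\,\sigma(N-2-s)$, and define

$$(\kappa_1,\kappa_2,\kappa_3)=\lambda\,(\alpha_3-\alpha_1,\ \alpha_2,\ \alpha_4-1),$$

$$\chi=\sigma(5-r/\rho)\,\sigma(s+3)\,\sigma(N-1-s).$$

The support properties are immediate. Smoothness and the derivative bounds follow from (6), because each function of $r$ above is constant for $r\le\rho$. On $\mathcal T$,

$$\mathcal V=(1-\lambda)y+\lambda\big[(\alpha_3-\alpha_1)\nabla s+\alpha_2\nu+\alpha_4y\big].$$

*Case 1: $y\notin\mathcal T$ or $r\ge4\rho$.* Here $\mathcal V=y$. Since $\Gamma(0)=0$, every point of norm less than $4\rho$ lies in $\mathcal T$ and has $r<4\rho$. So $\|\mathcal V\|\ge4\rho$.

*Case 2: $r<4\rho$ and $-4<s\le1$.* Here $y=se_0+\nu$ and $\nabla s=e_0$. Thus $\mathcal V=ae_0+a'\nu$, where

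$$a=\lambda(\alpha_3-\alpha_1)+(1-\lambda+\lambda\alpha_4)s,\qquad a'=1-\lambda(\alpha_1+\alpha_3).$$

- If $r\le\rho$, then $a=-\lambda+(1-\lambda)s\le-1$, because $\lambda<1$ forces $s<-1$.
- If $r>\rho$ and $a'\ge\frac1{10}$, then $\|\mathcal V\|\ge\rho/10$.
- If $a'<\frac1{10}$, then $\alpha_1\alpha_3=0$ gives $|a|\ge(1-a')-4a'\ge\frac12$.

*Case 3: $r<4\rho$ and $1<s\le N-3$.* Here $\lambda=1$. For $r\le3\rho$, the field is the orthogonal sum $(\alpha_3-\alpha_1)\nabla s+\alpha_2\nu$. We have $|\alpha_3-\alpha_1|+\alpha_2=1$, and $\alpha_2>0$ only if $r>\rho$. So $\|\mathcal V\|=\Omega(\rho)$.

For $r>3\rho$, we have $\mathcal V=(1-\alpha_4)\nabla s+\alpha_4y$. Since $\langle\nabla s,e_0\rangle\ge0$ and $\langle y,e_0\rangle\ge\frac12$, we get $\|\mathcal V\|\ge\alpha_4/2$. Also $\|\mathcal V\|\ge\|\nabla s\|-\mathcal O(\alpha_4)$. Together these give $\|\mathcal V\|=\Omega(1)$. ∎

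**Lemma 3.** *On $\mathcal E$, there are smooth functions $\phi,\xi$ satisfying Lemma 1(a). They vanish for $y\notin\mathcal T$ and are fixed functions of $(x,y,s,r)$ for $y\in\mathcal T$. Whenever $|x-\xi(y)|\le b$,*

$$\|y+\nabla_y\phi(x,y)-\mathcal V(y)\|=\mathcal O(\rho^2).$$

**Proof.** We first build a function that is periodic in $\beta$, yet has slope one in $\beta$ near the graph of the cosine. Let $B(\beta,u)=\sigma\big((u-\cos\beta)^2-\frac14\big)$, and let $\bar B(u)$ be its mean over a period in $\beta$. We have $\bar B(u)>0$, because one of $|u-1|$ and $|u+1|$ is at least one. Put

$$S(\beta,u)=\sigma(3-|u|)\int_0^\beta\Big(1-\frac{B(\beta',u)}{\bar B(u)}\Big)d\beta'.$$

This function is smooth, is $2\pi$-periodic in $\beta$, and vanishes for $|u|\ge3$. So $S$ and its first two derivatives are $\mathcal O(1)$. Moreover,

$$\partial_\beta S(\beta,u)=1\qquad\text{whenever }|u-\cos\beta|\le\tfrac12.\tag{8}$$

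Set $\xi_0=0$. For $i=1,2,3$, set

$$\delta_i=\rho^{2i+1},\qquad\beta_i=\psi_i/\delta_i,\qquad\xi_i=\chi\sum_{j\le i}4^{-j}\cos\beta_j,\qquad u_i=4^i(x-\xi_{i-1}).$$

Define

$$\xi=\xi_3,\qquad\phi=\sum_{i=1}^3\delta_i\,\kappa_i\,S(\beta_i,u_i).$$

Both extend smoothly by zero outside $\mathcal T$. We have $|\xi|\le\frac13$ and $|\phi|,|\partial_x\phi|=\mathcal O(\rho^3)$. If $|x|>1$, then every $|u_i|>3$, so $\phi=0$. For $j\le2$, the $j$-th derivatives of $\xi_i$ are $\mathcal O(\delta_i^{-j})$, and those of $\phi$ are $\mathcal O(\delta_3^{-1})$. Since $\delta_3^{-2}=\rho^{-14}$, this proves Lemma 1(a).

Now let $|x-\xi(y)|\le b$. Outside the supports of the $\kappa_i$, the claim is trivial. On those supports $\chi=1$, so

$$|u_i-\cos\beta_i|=4^i|x-\xi_i|\le4^ib+\sum_{j>i}4^{i-j}\le\tfrac1{16}+\tfrac13<\tfrac12.$$

By (8) and the chain rule,

$$\nabla_y\phi=\sum_i\kappa_i\nabla\psi_i+\sum_i\delta_i\big(S\,\nabla\kappa_i-4^i\kappa_i\,\partial_uS\,\nabla\xi_{i-1}\big).$$

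The last sum has norm $\mathcal O(\delta_1/\rho+\delta_2/\delta_1+\delta_3/\delta_2)=\mathcal O(\rho^2)$. ∎

**Lemma 4.** *Let $p(\ell)$ be an integrable rule. There are a $C^2$ function $W:[0,1]^n\to[0,1]$, a function $J$ and a constant $J_0>0$ such that $\nabla W=Jp$ and $J\ge J_0$.*

**Proof.** For $s\in[0,1]$, let $\Lambda(s,\ell)=(1-s)\ell+u(s,\ell)\mathbf 1$, where $u$ solves

$$\partial_su=\langle p(\Lambda),\ell\rangle,\qquad u(0,\ell)=0.$$

The solution is $C^2$. For $\ell\in[0,1]^n$ we have $0\le u\le s$, so $\Lambda$ stays in the cube. Put $W(\ell)=u(1,\ell)$.

The pullback $\varpi=\Lambda^*\omega$ has no $ds$ component, because $\langle p(\Lambda),\partial_s\Lambda\rangle=0$. Write $\varpi=\sum_j\varpi_j\,d\ell_j$. Contracting $\varpi\wedge d\varpi=0$ with $\partial_s$ gives $\varpi\wedge\partial_s\varpi=0$.

Let $I=1-s+\langle\nabla_\ell u,\mathbf 1\rangle$. Then $D_\ell\Lambda\,\mathbf 1=I\mathbf 1$, so $\sum_j\varpi_j=I$. Differentiating the equation for $u$ in the direction $\mathbf 1$ gives

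$$\partial_sI=I\,\langle Dp(\Lambda)\mathbf 1,\ell\rangle,\qquad I(0,\ell)=1.$$

Hence $I\ge J_0$ for some $J_0>0$ depending only on $p$.

Thus $\varpi$ never vanishes, and $\partial_s\varpi$ is parallel to it. It follows that $\varpi/I$ does not depend on $s$. At $s=0$ it equals $\omega$, and at $s=1$ it equals $dW/I(1,\ell)$. Taking $J(\ell)=I(1,\ell)$ completes the proof. ∎
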